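\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sw}[2]{\langle #1,#2\rangle}

\title{Sharp Stability Thresholds for Congestion Games with Homogeneous Resources on Weighted Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish users who share resources across a network need not settle on a stable allocation. Southwell, Huang and Shou proved that they do settle if the resources are homogeneous, congestion is symmetric, and users move one at a time. We extend this theorem to directed graphs and to coalitions. Asymmetry is measured by an imbalance $\rho\ge1$, computed along directed cycles. When $\rho$ is finite, play converges if every mover divides its congestion by more than $\rho$ and the movers form a single player or a minimal coalition inducing a cactus. For arbitrary coalitions the factor $\rho+1$ suffices. These factors are optimal even for the existence of a stable state. With $R\ge2$ resources and coalitions of at most $q$ players, the least factor that guarantees one is $\rho$ if $R=2$ or $q\le3$. It is $\rho+1$ if $R\ge4$ and $q\ge4$, or if $R=3$ and $q\ge8$. Only $R=3$ with $4\le q\le7$ is left open. We also show that a weighted directed graph has the finite improvement property for every number of homogeneous resources and every background congestion if and only if $\rho=1$.
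\end{abstract}

\section{Introduction}

Wireless devices choosing channels and shops choosing markets are harmed mainly by nearby rivals who make the same choice. Southwell, Huang and Shou \cite{SHS} modeled this by the graphical congestion game with weighted edges (GCGWE). The players are vertices, and the weight $S_{m,n}$ is the congestion that $m$ causes $n$ when they use the same resource. The central result of that paper (its Theorem 6) says that better response updates always terminate if the resources are homogeneous and $S$ is symmetric.

Two assumptions limit this theorem. The first is symmetry, which interference between radio links satisfies only approximately. The second is that players act alone, although neighbors can often agree to switch together. Without these assumptions, play can cycle. We therefore ask how reluctant the players must be for stability to return. We suppose that a player takes part in a move only if this divides its congestion by more than a factor $\alpha$, and we look for the least $\alpha$ that works.

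The answer depends on the \emph{imbalance} $\rho$ of $S$. This is the largest geometric mean of the ratios $S_{m,n}/S_{n,m}$ along a directed cycle, so undirected graphs have $\rho=1$. Our results, all for homogeneous resources, are the following.

\begin{itemize}
\item For finite $\rho$, play converges at the factor $\rho$ under moves by single players and by minimal coalitions that induce a cactus. It converges at the factor $\rho+1$ under moves by arbitrary coalitions (Theorem \ref{conv}). The theorem of \cite{SHS} is the case of single players on an undirected graph.

\item Ordinary better responses converge on $S$ for every number of resources and every background congestion exactly when $\rho=1$ (Theorem \ref{char}).

\item Below the factor $\rho+1$ a game may have no stable state at all. Coalitions of four players suffice for this when there are at least four resources, and coalitions of eight suffice when there are three (Theorem \ref{lower}).

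\item Hence we obtain the exact threshold for every finite $\rho$, every number $R\ge2$ of resources and every coalition size $q$, except for $R=3$ with $4\le q\le7$ (Theorem \ref{thresh}).
\end{itemize}

\section{Related Work}

The proof in \cite{SHS} uses total congestion as a potential function in the sense of \cite{MS}. On an undirected graph with all resources available, the game is the max $k$-cut game. Carosi and Monaco \cite{CM} added resource-dependent terms to its payoffs.

Coalitions in the max $k$-cut game were studied by Gourv\`es and Monnot \cite{GM09}. They showed that a maximum cut resists all coalitions if $k=2$, and coalitions of three for every $k$, but not always coalitions of four. Carosi et al.\ \cite{CFGM} proved that a minimal deviation by a coalition inducing a forest increases the cut. They also found a cycle of minimal deviations, and we use the pattern of its four-player move in one of our gadgets. On unweighted graphs a maximum cut resists coalitions of seven \cite{MMGRP}, but not all coalitions \cite{Gogoi}. Theorem \ref{conv} extends the positive results on weighted graphs from triples and forests to cacti, and from undirected to directed graphs. It was conjectured in \cite{GM10} that some state always resists all coalitions. The case $\rho=\alpha=1$ of Theorem \ref{lower} is incompatible with this for weighted graphs, but our subject is the size of the factor needed to restore stability.

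The closest quantitative results are those of Rahn and Sch\"afer \cite{RS}, from whom we take the notion of an $(\alpha,q)$-equilibrium. They consider polymatrix coordination games with symmetric edge payoffs, where the factor applies to payoffs and not to congestion. They prove convergence for $\alpha\ge2$, give cycles with large coalitions for $\alpha<2$, and show that equilibria can fail to exist below the golden ratio. Our upper bound $\rho+1$ adapts their argument, in which an edge inside a coalition is counted twice. Our lower bound rules out equilibria all the way up to the convergence threshold, with a bounded number of resources and of movers.

Rescaling the players to make a network symmetric is a known source of potential functions \cite{AS,BKS}, and our condition $\rho=1$ is a form of Kolmogorov's criterion for reversibility. Anshelevich and Sekar \cite{AS} measure asymmetry in coordination games by the largest ratio on an edge. The imbalance is a version of their parameter that is invariant under rescaling. Finally, simulating circuits with rapidly decreasing weights is a standard technique \cite{SY,SV}.

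\section{The Model}

\subsection{Game Formulation}

There are finitely many players and $R$ resources. Player $n$ has a nonempty set $\mathcal R_n$ of available resources. The \textbf{spatial matrix} $S$ is nonnegative with zero diagonal. The directed graph $D(S)$ has an edge $(m,n)$ when $S_{m,n}>0$. Two players are \textbf{linked} if an edge joins them in at least one direction.

A \textbf{state} $X$ assigns a resource $X_n\in\mathcal R_n$ to every player. The \textbf{congestion} of $n$ is
\[
C_n(X)=\tau_n^{X_n}+\sum_{m:X_m=X_n}S_{m,n},
\]
where $\tau_n^r\ge0$ is a \textbf{background} congestion, such as would be caused by users who never move. The payoff of $n$ is a strictly decreasing function of $C_n(X)$, which may depend on $n$ but not on the resource. Throughout, ``game'' means a game of this kind. Zero backgrounds give the GCGWEs with homogeneous resources of \cite{SHS}.

\begin{mydef}
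The \textbf{imbalance} $\rho(S)$ is the least $\rho\ge1$ such that every directed cycle $n_1,\dots,n_\ell,n_{\ell+1}=n_1$ of $D(S)$ satisfies
\[
\prod_{i=1}^{\ell}S_{n_i,n_{i+1}}\le\rho^{\ell}\prod_{i=1}^{\ell}S_{n_{i+1},n_i}.
\]
If there is no such number, then $\rho(S)=\infty$.
\end{mydef}

If $S_{m,n}\le\rho S_{n,m}$ for all $m,n$, then $\rho(S)\le\rho$. Undirected graphs, directed acyclic graphs and directed trees all have imbalance $1$.

\subsection{Coalitions, Equilibria, and the Finite Improvement Property}

An \textbf{update} is a change from a state $X$ to a different state $Y$. Its \textbf{movers} are the players with $X_n\ne Y_n$. Its \textbf{link graph} is the simple undirected graph formed by the movers and the links between them.

\begin{mydef}
Let $\alpha\ge1$. An update is \textbf{$\alpha$-improving} if $\alpha\,C_n(Y)<C_n(X)$ for every mover $n$. It is \textbf{minimal} if, in addition, no proper subset of the movers obtains an $\alpha$-improving update by making the same moves while everyone else stays. A state is an \textbf{$(\alpha,q)$-equilibrium} if it admits no $\alpha$-improving update with at most $q$ movers. We allow $q=\infty$.
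\end{mydef}

A \textbf{better response} is a $1$-improving update with one mover. A game has the \textbf{finite improvement property} if every sequence of better responses is finite.

An update is \textbf{cohesive} if any two linked movers who share a resource before it also share one after it. Every update with one mover is cohesive, and so is every update when $R=2$. A \textbf{cactus} is a graph, not necessarily connected, in which each edge lies on at most one cycle. The \textbf{diamond} is $K_4$ with one edge removed.

\section{Results}

We first give the convergence theorem and then determine its limits. Proofs that are sketched here are given in full in the appendix.

\subsection{Convergence on Directed Graphs}

\begin{theorem}\label{conv}
Consider a game with $\rho(S)\le\rho<\infty$. A sequence of updates must be finite if each of them is of one of the following kinds:
\begin{enumerate}
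\item[(a)] a cohesive $\rho$-improving update;
\item[(b)] a minimal $\rho$-improving update whose link graph is a cactus;
\item[(c)] a $(\rho+1)$-improving update.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch:} Updates of kind (b) turn out to be cohesive. Inside each strongly connected component, we rescale the players so that opposite weights differ by a factor of at most $\rho$. The smaller of the two weights defines a potential, and the vector of these potentials decreases lexicographically. See Appendix \ref{app:conv}. \hfill$\Box$

\medskip
Every $\rho$-improving update contains a minimal one, and subgraphs of cacti are cacti. So a sequence that is continued for as long as possible ends in a state with no $\rho$-improving update by a cactus, minimal or not, and no $(\rho+1)$-improving update at all.

\subsection{The Graphs with the Finite Improvement Property}

\begin{theorem}\label{char}
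Fix a spatial matrix $S$. Every game on $S$, with any number of resources, any available sets and any backgrounds, has the finite improvement property if and only if $\rho(S)=1$.
\end{theorem}

\emph{Proof Sketch:} Sufficiency is Theorem \ref{conv}(a). If $\rho(S)>1$, let the players on an unbalanced cycle repeatedly displace their successors. At suitable frequencies, each player gains more by escaping its predecessor than it loses by joining its successor. Backgrounds spread this gain over all of its moves. See Appendix \ref{app:char}. \hfill$\Box$

\subsection{Games without Approximate Equilibria}

\begin{theorem}\label{lower}
Let $1\le\rho<\infty$, $1\le\alpha<\rho+1$ and $R\ge3$. There is a game with $R$ resources, all available to every player, with zero backgrounds and with $S_{m,n}\le\rho S_{n,m}$ for all $m,n$, that has no $(\alpha,8)$-equilibrium. If $R\ge4$, the game can be chosen so that every state admits an $\alpha$-improving update whose link graph is a subgraph of the diamond. In particular it then has no $(\alpha,4)$-equilibrium.
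\end{theorem}

\emph{Proof Sketch:} Suppose that a player with congestion $x$ moves onto a neighbor, suffering $x/\beta$ and inflicting $\rho x/\beta$. The two can then leave together, each landing on a new neighbor. If $\alpha<\beta<\rho+1$, total congestion grows although every mover gains. We use the surplus to close a cycle of updates. We then add controlling players who make every state off this cycle unstable, and who always make way for its next step. See Appendices \ref{app:lemmas} and \ref{app:lower}. \hfill$\Box$

\subsection{Summary of Results}

Let $\alpha^*(\rho,R,q)$ be the infimum of those $\alpha\ge1$ for which every game with $R$ resources and imbalance at most $\rho$ has an $(\alpha,q)$-equilibrium.

\begin{theorem}\label{thresh}
For $1\le\rho<\infty$, the value of $\alpha^*(\rho,R,q)$ is as follows. Wherever a single value is shown, the infimum is attained.
\begin{center}
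\begin{tabular}{cccc}
\hline
 & $1\le q\le3$ & $4\le q\le7$ & $8\le q\le\infty$\\
\hline
$R=2$ & $\rho$ & $\rho$ & $\rho$\\
$R=3$ & $\rho$ & in $[\rho,\rho+1]$ & $\rho+1$\\
$R\ge4$ & $\rho$ & $\rho+1$ & $\rho+1$\\
\hline
\end{tabular}
\end{center}
The same holds if we consider only games with zero backgrounds and all resources available.
\end{theorem}

\emph{Proof:} The upper bounds follow from Theorem \ref{conv}, since all updates are cohesive when $R=2$, and every graph with at most three vertices is a cactus. The lower bounds $\rho+1$ are Theorem \ref{lower}.

For the lower bound $\rho$, let $1\le\alpha<\rho$. Take two resources and three players with $S_{i,i+1}=\rho$ and $S_{i+1,i}=1$ (indices modulo $3$). If all three share a resource, one can move to congestion $0$. Otherwise exactly one pair $i,i+1$ shares a resource, and $i+1$ can lower its congestion from $\rho$ to $1$. So there is no $(\alpha,1)$-equilibrium. Lemma \ref{anchors} extends this example to every $R\ge2$. \hfill$\Box$

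\medskip
The cacti are exactly the graphs with no diamond minor. Thus, for $R\ge4$, if the coalitions may range over any minor-closed class of link graphs that contains a non-cactus, the full factor $\rho+1$ is needed.

\section{Modeling Wireless Networks}

In the interference model of \cite{SHS} we have $S_{m,n}=h_{m,n}P_m$, where $h_{m,n}$ is a channel gain and $P_m$ a transmission power. Let all channels have bandwidth $B$, and treat the noise as a positive background. The rate of user $n$ is then $B\log_2(1+h_{n,n}P_n/C_n(X))$.

The powers cancel around every cycle, so $\rho(S)\le\rho$ whenever $h_{m,n}\le\rho h_{n,m}$ for all $m,n$. For example, let the gain over distance $d$ be $d^{-\kappa}$. If every receiver is within distance $\ell$ of its transmitter, and transmitters are at least $\Delta>\ell$ apart, we may take $\rho=((\Delta+\ell)/(\Delta-\ell))^{\kappa}$.

An update that raises the rate of every mover by more than $B\log_2\alpha$ is $\alpha$-improving, because $1+s'>\alpha(1+s)$ implies $s'>\alpha s$. Hence channel selection terminates if individual users ignore gains of at most $B\log_2\rho$, and members of coalitions ignore gains of at most $B\log_2(\rho+1)$. This gives a precise counterpart to the observation in \cite{SHS} that simulated networks converge more often when the users are spread out.

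\section{Conclusion}

With homogeneous resources, stability under asymmetry costs a factor $\rho$. With at least four resources, coalitions of up to three players add nothing to this cost, while coalitions of four already raise it to its maximum $\rho+1$. We have not determined the threshold for three resources and coalitions of four to seven players. We also make no claim about the speed of convergence.

\section{Appendix}

A link is \emph{in conflict} when its two ends use the same resource. In the constructions, a ``link of weight $w$'' has weight $w$ in both directions, and unspecified weights and backgrounds are zero.

\subsection{Proof of Theorem \ref{conv}}\label{app:conv}

\emph{Step 1: updates of kind (b) are cohesive.}
Let $X\to Y$ be such an update. Form a directed graph $H$ on the movers, with an arc $n\to m$ when $S_{m,n}>0$ and $X_m=Y_n$. Take a strongly connected component of $H$ with no outgoing arc, and let only its members move. For such a member $n$, no mover left behind congests $n$ on $Y_n$. So the congestion of $n$ is at most $C_n(Y)$, and the smaller update is $\rho$-improving. By minimality, $H$ is strongly connected.

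Let $u,v$ be linked movers with $X_u=X_v$. No arc joins them, since the ends of an arc use different resources in $X$. A simple directed path from $u$ to $v$ therefore forms a cycle of the link graph together with the link $uv$. Let $n\to m$ be an arc of this path. If $m\to n$ were not an arc, a simple directed path from $m$ to $n$ would give a second cycle through the link $nm$, one that avoids the link $uv$. This is impossible in a cactus. Hence $X_m=Y_n$ and $X_n=Y_m$. The set $\{X_n,Y_n\}$ is thus constant along the path, and $X_u=X_v$ gives $Y_u=Y_v$.

\medskip
\emph{Step 2: rescaling.}
Let $Q$ be a strongly connected component of $D(S)$. Every edge inside $Q$ lies on a directed cycle, so its reverse is also an edge, as $\rho<\infty$. Give the edge $(m,n)$ the length $\log(\rho S_{n,m}/S_{m,n})$. No directed cycle has negative length. Let $\log\lambda_n$ be the distance to $n$ from a fixed vertex of $Q$. The triangle inequality gives $\lambda_nS_{m,n}\le\rho\lambda_mS_{n,m}$. For $m,n\in Q$ put $A_{m,n}=\lambda_nS_{m,n}$ and $W_{mn}=\min(A_{m,n},A_{n,m})$. Then
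\begin{equation}\label{AW}
W_{mn}\le A_{m,n}\le\rho W_{mn},\qquad A_{m,n}+A_{n,m}\le(\rho+1)W_{mn}.
\end{equation}

\emph{Step 3: the potential.}
Define
\[
\Phi_Q(Z)=\sum_{n\in Q}\lambda_n\Big(\tau_n^{Z_n}+\sum_{m\notin Q:\,Z_m=Z_n}S_{m,n}\Big)+\sum_{\{m,n\}\subseteq Q:\,Z_m=Z_n}W_{mn}.
\]
Order the components so that all edges between them point forward. Then $\Phi_Q$ depends only on the players in $Q$ and in earlier components. Given an update $X\to Y$ of kind (a) or (c), let $Q$ be the first component containing a mover. The earlier potentials do not change. It suffices to show that $\Phi_Q$ decreases, because the vector of potentials then decreases lexicographically and no state can recur.

Let $K$ be the set of movers in $Q$. Let $B(Z)$ be the part of the first sum in $\Phi_Q(Z)$ with $n\in K$. Let $E(Z)$ and $I(Z)$ be the parts of the second sum from pairs with exactly one and exactly two members in $K$. The change in $\Phi_Q$ equals the change in $B+E+I$. Put
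\[
T(Z)=\sum_{n\in K}\lambda_nC_n(Z),\qquad
J(Z)=\sum_{\{m,n\}\subseteq K:\,Z_m=Z_n}(A_{m,n}+A_{n,m}).
\]
By (\ref{AW}), in every state
\[
B+E+J\le T\le\rho(B+E)+J,\qquad I\le J\le(\rho+1)I.
\]
For an update of kind (c),
\[
(\rho+1)(B+E+I)(Y)\le(\rho+1)T(Y)<T(X)\le(\rho+1)(B+E+I)(X).
\]
For an update of kind (a), each link inside $K$ that is in conflict in $X$ is also in conflict in $Y$. So $I(Y)-I(X)\le J(Y)-J(X)$, and
\begin{align*}
\rho\big(B(Y)+E(Y)+I(Y)-I(X)\big)&\le\rho T(Y)-\rho J(X)\\
&<T(X)-J(X)\le\rho\big(B(X)+E(X)\big).
\end{align*}
In both cases $B+E+I$ decreases. \hfill$\Box$

\subsection{Proof of Theorem \ref{char}}\label{app:char}

If $\rho(S)=1$, apply Theorem \ref{conv}(a). Otherwise there is a directed cycle, with players $1,\dots,\ell$ say, on which the weights $a_i=S_{i,i+1}>0$ and $d_i=S_{i+1,i}\ge0$ satisfy $\prod a_i>\prod d_i$. Indices are modulo $\ell$, and necessarily $\ell\ge3$.

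Choose $s>0$ with $\prod(d_i+s)=\prod a_i$. The equations $k_{i-1}a_{i-1}=k_i(d_i+s)$ then have a positive solution. Approximating it by rationals and scaling, we get positive integers $k_i$ with
\begin{equation}\label{surplus}
k_{i-1}a_{i-1}>k_id_i\quad\text{for all }i.
\end{equation}

An \emph{episode of type $i$} uses two resources $r,r'$ reserved for it, and consists of three moves. Player $i+1$ moves to $r$, then player $i$ moves to $r$, and then player $i+1$ moves to $r'$. A \emph{round} consists of $k_i$ episodes of type $i$ for each $i$, in a fixed order. Each player of the cycle starts on the last resource that it visits in the round, so the round returns to its initial state. Every other player stays on a private resource.

Each player of the cycle takes part in at least two episodes, and the two participants of an episode end it on different resources. Hence no resource is shared between episodes, and the resources of an episode are empty when it begins. Ignoring backgrounds, the three moves of an episode of type $i$ therefore change the mover's congestion by $0$, $d_i$ and $-a_i$.

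Fix a player $i$ of the cycle. In one round it moves to distinct resources $r_1,\dots,r_p$, starting from $r_0=r_p$. Let $\Delta_1,\dots,\Delta_p$ be the changes just computed for these moves. Their sum is $k_id_i-k_{i-1}a_{i-1}$, so by (\ref{surplus}) their mean is $-\theta$ for some $\theta>0$. The numbers $-\theta-\Delta_j$ sum to zero. We can thus choose nonnegative backgrounds with $\tau_i^{r_j}-\tau_i^{r_{j-1}}=-\theta-\Delta_j$ for all $j$. Now every move of $i$ lowers its congestion by $\theta$. Doing this for every $i$ turns the round into a cycle of better responses. \hfill$\Box$

\subsection{Three Lemmas for the Proof of Theorem \ref{lower}}\label{app:lemmas}

Fix $\alpha\ge1$, and call a state \emph{calm} if it is an $(\alpha,1)$-equilibrium. The first lemma removes backgrounds and restrictions on availability.

\begin{lemma}\label{anchors}
Given a game with at most $R$ resources, one can add $R$ players and symmetric links at them to obtain a game with $R$ resources, all available to every player, with zero backgrounds and with the following property. After renaming resources, each calm state restricts to a state of the old game, and every $\alpha$-improving update of the old game from that state is $\alpha$-improving in the new game.
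\end{lemma}

\emph{Proof:} Let $M$ exceed $\alpha$ times every congestion in the old game. Add one \emph{anchor} for each resource $r$. Link it to each old player $n$, with weight $\tau_n^r$ if $r\in\mathcal R_n$ and weight $M$ otherwise. Link the anchors to each other with a weight exceeding $\alpha$ times the sum of all other weights.

If two anchors share a resource, one of them has an $\alpha$-improving move to a resource with no anchor. So in a calm state we may assume that anchor $r$ uses $r$. An old player $n$ outside $\mathcal R_n$ would have an $\alpha$-improving move into $\mathcal R_n$. On the sets $\mathcal R_n$, the anchors reproduce the old backgrounds exactly. \hfill$\Box$

\medskip
A \emph{split} is an update with two movers, who leave a common resource for two different resources.

\begin{lemma}\label{cycle}
Let $\rho\ge1$ and $\alpha<\rho+1$. There is a game with resources $1,2,3$, exactly two of them available to each player, and with $S_{m,n}\le\rho S_{n,m}$ for all $m,n$, that has a cycle of $\alpha$-improving updates, each of which is a single move or a split.
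\end{lemma}

\emph{Proof:} Fix $\beta$ with $\alpha<\beta<\rho+1$. Since $\rho/(\beta-1)>1$, we can choose $k$ with $\mu=\rho\sum_{i=1}^{2k}\beta^{-i}>1$. Choose $d\ge3$ with $\beta^{-9}\mu^{d-3}\ge\beta$.

\emph{The tree.} Take a rooted tree with all leaves at depth $d$, in which every other player $u$ has children $u_1,\dots,u_{2k}$. Put $\gamma(v_0)=1$ at the root $v_0$, and
\[
S_{u_i,u}=\gamma(u)\beta^{-i},\qquad S_{u,u_i}=\gamma(u_i)=\rho\,\gamma(u)\beta^{-i}.
\]
The sum of $\gamma$ over the players at depth $j$ is $\mu^j$.

Each tree player has a \emph{type} $(a,b,c)$, a permutation of the resources. Here $a$ is its \emph{rest} resource, $b$ is its \emph{active} resource, and $c$ is unavailable to it. The root has type $(3,2,1)$. If $u$ has type $(a,b,c)$, then $u_i$ has type $(c,a,b)$ for odd $i$ and $(c,b,a)$ for even $i$.

Call a leaf \emph{good} if it has type $(2,3,1)$. Passing twice to a first or second child leads from $(a,b,c)$ to each of $(b,c,a)$, $(b,a,c)$ and $(a,c,b)$. The first two children of these have all six types. So every player $u$ at depth $d-3$ has a good descendant $w$ with $\gamma(w)\ge\beta^{-6}\gamma(u)$, and
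\begin{equation}\label{good}
\beta^{-3}\sum_{w\text{ good}}\gamma(w)\ge\beta^{-9}\mu^{d-3}\ge\beta.
\end{equation}
A good leaf $w$ has background $\gamma(w)/\beta$ on its rest resource. Every other tree player has a small background $\varepsilon>0$ on its rest resource.

\emph{The other players.} A \emph{hub} has resources $\{1,2\}$ and a link of weight $1$ to $v_0$. We regard it as the parent of $v_0$. Each good leaf $w$ has a \emph{collector} with resources $\{1,3\}$ and background $\varepsilon$ on $1$. The collector has a link of weight $\gamma(w)/\beta^2$ to $w$, and a link of weight $\gamma(w)/\beta^3$ to the hub.

\emph{The cycle.} To \emph{wake} a tree player is to move it from its rest resource to its active resource. If it is a good leaf, its collector then moves from $3$ to $1$. We \emph{release} a player $u$ of type $(a,b,c)$, at a moment when it shares $b$ with its parent, as follows.
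\begin{enumerate}
\item If $u$ is not a leaf, wake $u_1$.
\item Perform the split in which $u$ moves to $a$ and its parent moves to $c$.
\item If $u$ is not a leaf, then for $i=1,\dots,2k$ in turn, wake $u_{i+1}$ (if $i<2k$) and release $u_i$.
\end{enumerate}
During item 3 the parent of $u$ stays on $c$, while $u$ alternates between $a$ and $b$. Just before $u_i$ is released, $u$ is on the active resource of $u_i$, as required. This resource is unavailable to $u_{i+1}$. Since $2k$ is even, $u$ ends at rest, and by induction so do its descendants.

Start with the tree at rest, and with the hub and all collectors on $1$. Wake $v_0$, move the hub to $2$, move the collectors to $3$ one at a time, and release $v_0$. This restores the initial state. The congestions of the movers change as follows.
\begin{itemize}
\item When a player is woken, its parent and children are on its unavailable resource. A good leaf $w$ goes from $\gamma(w)/\beta$ to $\gamma(w)/\beta^2$, and its collector then goes from $\gamma(w)/\beta^2$ to $\gamma(w)/\beta^3+\varepsilon$. Any other woken player goes from $\varepsilon$ to $0$.
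\item On moving to $2$, the hub goes from at least $\beta$ to $1$, by (\ref{good}). Each collector moving to $3$ goes from $\varepsilon$ to $0$.
\item In the split with its parent, $u$ goes from $\gamma(u)$ to at most $\gamma(u)/\beta+\varepsilon$. Indeed, its only possible neighbor on the new resource is $u_1$.
\item In the split with $u_i$, the player $u$ goes from at least $\gamma(u)\beta^{-i}$ to at most $\gamma(u)\beta^{-i-1}+\varepsilon$. Indeed, its only possible neighbor on the new resource is $u_{i+1}$. In the split with $v_0$, the hub goes from $1$ to $0$.
\end{itemize}
Since $\alpha<\beta$, all these updates are $\alpha$-improving when $\varepsilon$ is small enough. \hfill$\Box$

\medskip
The lemma also shows that the word ``minimal'' cannot be dropped from Theorem \ref{conv}(b). Next, say that a player \emph{displays} a Boolean function $F$ of the state \emph{as $(r,r')$} if, in every calm state, it uses $r$ when $F$ is false and $r'$ when $F$ is true.

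\begin{lemma}\label{circuit}
Let $R\ge3$ and $\delta>0$. Let $F_1,\dots,F_p$ be Boolean functions of the choices of some \emph{input} players, each of whom has two available resources. Let $r_i\ne r_i'$ be resources. One can add new players, joined to the inputs and to each other by symmetric links of total weight at most $\delta$, so that distinct new players, the \emph{outputs}, display the $F_i$ as $(r_i,r_i')$. For some $\eta>0$, this remains true if each output gets one more link of weight $\eta$ and arbitrary further links are added at players other than the new ones.
\end{lemma}

\emph{Proof:} An \emph{$(r,r')$-gate} is a new player with resources $\{r,r'\}$, linked to some earlier players called its sources. We require that it has only one source, or that $r'$ is unavailable to all its sources. Suppose that its other links have total weight at most $\theta$. Give it a background $x>\alpha\theta$ on $r'$, and give the links to its sources a weight above $\alpha(x+\theta)$. In a calm state it then uses $r'$ if some source uses $r$, and it uses $r$ otherwise.

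Each input displays its own choice. If a player displays $F$ as $(r,r')$, it displays $\neg F$ as $(r',r)$. An $(r',r'')$-gate with this player as its only source displays $F$ as $(r',r'')$, for any $r''\ne r'$. One or two such gates therefore display $F$ as any desired pair. If two players display $F$ and $G$ as $(3,1)$, a $(1,2)$-gate with these sources displays $F\vee G$. Hence every Boolean function can be displayed as any pair.

Choose the weights from the last gate to the first, allowing an extra link of weight $1$ at each output. Then multiply all the new weights and backgrounds by a small $\eta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}\label{app:lower}

By Lemma \ref{anchors}, we may assume $R\in\{3,4\}$, and we may use backgrounds and restricted sets $\mathcal R_n$. Take the game of Lemma \ref{cycle} and call its players the \emph{core}. Passing to a subcycle, we get distinct core states $P^1,\dots,P^L$ with $L\ge2$. \emph{Step $t$} is the update $P^t\to P^{t+1}$, where $P^{L+1}=P^1$. Choose $\delta>0$ such that, in the core game,
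\begin{equation}\label{slack}
\alpha\big(C_n(P^{t+1})+2\delta\big)<C_n(P^t)\quad\text{for every $t$ and every mover $n$ of step $t$.}
\end{equation}
All links added below are symmetric.

\subsubsection*{The controllers}

We add a rooted tree of \emph{controllers}. Every controller except the root has a designated \emph{off} resource. It is \emph{off} when it uses this resource, and \emph{on} otherwise. The root is always on. A controller is \emph{pushed} when its parent uses the controller's off resource. We write $\sw r{r'}$ for a controller with resources $\{r,r'\}$ and off resource $r$. Arrows point from parent to child.

\emph{Selectors.} There are selectors $\sigma_1,\dots,\sigma_L$. The root $\sigma_1$ has resources $\{2,3\}$, and $\sigma_L$ has $\{1,3\}$. The others have $\{1,2,3\}$. For $t>1$ the off resource of $\sigma_t$ is $1$. For $t<L$ add a path
\[
\sigma_t\to\sw23\to\sw31\to\sigma_{t+1}.
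\]

\emph{Relays.} For each $t$ add a path of six relays,
\[
\sigma_t\to\sw31\to\sw12\to\sw23\to\sw32\to\sw21\to\sw13 .
\]
To \emph{attach} a controller $\sw r{r'}$ to step $t$, where $r\le3$, is to make it the child of a relay $\sw{r''}r$ on this path with $r''\ne r'$. Such a relay exists because all six ordered pairs occur.

\emph{Guards.} Let $n$ be a core player who does not move in step $t$. Let $r\le3$ be the resource unavailable to $n$, and let $r'$ be its available resource other than $P^t_n$. Attach a guard $\sw r{r'}$ to step $t$ and link it to $n$.

\emph{Locks.} Suppose that step $t$ is a split, in which $u$ moves from $a$ to $b$ and $v$ moves from $a$ to $c$. We add a lock, consisting of a \emph{head} $s_t$ attached to step $t$ and some \emph{inner} members.

If $R=4$, the head is $\sw c4$. It has two children $y,z$, with resources $\{4,a,b\}$ and $\{4,a,c\}$ and off resource $4$. Both are linked to $u$ and to $v$.

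If $R=3$, the head is $\sw ba$. Its child $e$ has all three resources and off resource $a$. Below $e$ are two paths,
\[
e\to g_1=\sw cb\to g_2=\sw bc,\qquad e\to g_3=\sw ba\to g_4=\sw ac\to g_5=\sw ca.
\]
We link $g_1,g_5$ to $u$, and $g_2,g_3$ to $v$.

Each lock has three named positions:
\begin{center}
\begin{tabular}{l|ccc|ccccccc}
\hline
 & \multicolumn{3}{c|}{$R=4$} & \multicolumn{7}{c}{$R=3$}\\
 & $s_t$ & $y$ & $z$ & $s_t$ & $e$ & $g_1$ & $g_2$ & $g_3$ & $g_4$ & $g_5$\\
\hline
off & $c$ & $4$ & $4$ & $b$ & $a$ & $c$ & $b$ & $b$ & $a$ & $c$\\
before & $4$ & $b$ & $c$ & $a$ & $c$ & $b$ & $c$ & $b$ & $a$ & $c$\\
after & $4$ & $a$ & $a$ & $a$ & $b$ & $c$ & $b$ & $a$ & $c$ & $a$\\
\hline
\end{tabular}
\end{center}
None of these positions has a conflict inside the lock. The position ``before'' has no conflict with $P^t$, and ``after'' has none with $P^{t+1}$.

\emph{Units.} We partition the controller tree into subtrees called units. Each selector forms a unit with its at most three tree neighbors. The relays $\sw23,\sw32$ of each step form a unit, and so does each lock. Every remaining controller is a unit by itself. The following properties can be read from the construction.
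\begin{enumerate}
\item[(T1)] A parent and its child have different off resources. So a controller that is off pushes nobody.
\item[(T2)] If a parent and its child lie in different units, the only resource available to both is the child's off resource.
\item[(T3)] The off resource of a controller is unavailable to every core player linked to it.
\end{enumerate}

\subsubsection*{Preferences and weights}

Define a configuration $Z^t$ of the controllers from the root downward. The selectors $\sigma_i$ with $i<t$ use $2$, and $\sigma_t$ uses $3$. Unpushed controllers other than the root are off, and pushed controllers are on. The lock of step $t$, if there is one, is in position ``before'', which agrees with this rule. Thus the relays and guards of step $t$ are on, while the relays, guards and locks of all other steps are off. No tree link is in conflict in $Z^t$, and $Z^t$ has no conflict with $P^t$.

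Each controller $x$ has a \emph{favored} resource, which depends on the state.
\begin{itemize}
\item If the core is in state $P^t$, then $x$ favors $Z^t_x$, with one exception. When $s_t$ is on, the inner members of the lock of step $t$ favor their ``after'' resources.
\item If the core is in none of the states $P^t$, then $x$ favors its off resource, and the root favors $2$.
\end{itemize}
For every controller $x$ and every $r\in\mathcal R_x$ we add a \emph{signal} player linked to $x$. It is to use $r$ when $x$ does not favor $r$, and a fixed other resource when $x$ does. Then no signal of $x$ is on the favored resource, and each other resource of $x$ carries at least one.

We obtain the signals as outputs from two applications of Lemma \ref{circuit}. The first has the core players as inputs and total weight at most $\delta$. It provides the signals of all controllers except the inner members of locks, with signal links of some weight $\eta_1>0$. The second has the core players and the heads as inputs, and total weight at most $\min(\delta,\eta_1/(2\alpha))$. It provides the signals of the inner members, with signal links of some weight $\eta_2>0$.

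The links of the controller tree, and those between controllers and the core, are called \emph{heavy}. We fix their weights last, one at a time. Each exceeds $\alpha$ times the sum of all weights and backgrounds fixed before it. First come the links $yu$ and $zv$ of the locks (if $R=4$), then the other links between controllers and the core, and finally the tree links in order of decreasing depth.

Consider an update from a calm state in which only core players and controllers move. Let $x$ be a mover that is in no heavy conflict afterwards. Then $x$ divides its congestion by more than $\alpha$ in each of these cases.
\begin{enumerate}
\item[(F1)] $x$ was in a heavy conflict before the update.
\item[(F2)] $x$ is a controller and moves to the resource that it favored before the update.
\item[(F3)] $x$ is a core player, and the core moves from $P^t$ to $P^{t+1}$.
\end{enumerate}
Case (F1) follows from the choice of the heavy weights, and (F3) follows from (\ref{slack}). In case (F2), an inner member goes from at least $\eta_2$ to $0$. Any other controller goes from at least $\eta_1$ to at most $\eta_1/(2\alpha)$.

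\subsubsection*{No state is stable}

Call an update \emph{small} if it has one mover, or its movers lie in one unit, or its movers lie among the inner members of a lock and the two core players of its split. If $R=3$, a small update has at most eight movers. If $R=4$, its link graph is a subgraph of the diamond, since each unit is a star with at most three leaves and $u,v,y,z$ form a diamond.

Suppose that some state admits no small $\alpha$-improving update. The state is calm, so the signals behave as intended. We derive a contradiction in two cases.

\medskip
\emph{Case 1: the core is in a state $P^t$.}
If step $t$ has a lock, then $s_t$ is on. Otherwise all members of the lock favor the position ``before''. Those not yet there could move there with no heavy conflict remaining, using (T2) for the link above $s_t$. By (F2) this update would be $\alpha$-improving.

We claim that every other unit agrees with $Z^t$. By (F2), it suffices to check that moving the unit to $Z^t$ leaves its members in no heavy conflict. There is none inside the unit or with the core, so only tree links to other units matter.

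First take the units whose top member is on in $Z^t$, from the leaves upward. By (T2), the link above the top member is not in conflict. By (T2) again, a conflict with a child in another unit requires that the child is pushed in $Z^t$ and is currently off. But such a child is on in $Z^t$, so its unit has already been treated and the child is on.

All members of the remaining units are off in $Z^t$, by (T1). Take these units from the root downward. The parent of the top member already agrees with $Z^t$, so it does not push that member. Links to children in other units are not in conflict, by (T1) and (T2). This proves the claim.

In particular, the guards and locks of all steps other than $t$ are off. If step $t$ has a single mover, that player has no guard in step $t$. By (T3) and (F3), its move is $\alpha$-improving. If step $t$ is a split, let $u$ and $v$ perform it, while those inner members of the lock that are not yet in position ``after'' move there. No mover is left in a heavy conflict, so this small update is $\alpha$-improving by (F2) and (F3). Either way we have a contradiction.

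\medskip
\emph{Case 2: the core is in none of the states $P^t$.}
No tree link is in conflict. Indeed, its weight exceeds $\alpha$ times the total weight of the child's other links, so the child would move. Hence every pushed controller is on.

Let $x$ be an unpushed controller other than the root. If $x$ and all its descendants in its unit use their off resources, none of them is in a heavy conflict, by (T1)--(T3). These resources are favored, so (F2) shows that $x$ is already off. Thus a controller other than the root is on exactly when it is pushed.

Following the selectors from the root, we find that exactly one of them, say $\sigma_t$, uses $3$. The relays and guards of step $t$ are on, and so is $s_t$ if it exists. The guards and locks of all other steps are off.

Each core player $n$ that does not move in step $t$ uses $P^t_n$. Otherwise it is in conflict with its guard, and moving is $\alpha$-improving by (T3) and (F1). Core players have only two resources, and the core is in neither $P^t$ nor $P^{t+1}$. So step $t$ is a split, and exactly one of $u,v$ uses $a$.

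Suppose $R=4$. The head uses $4$, and neither $y$ nor $z$ does. By symmetry, let $u$ use $b$ and $v$ use $a$. The link $yv$ was fixed after the link $yu$ and the signal links, so $y$ uses $b$. By (F1), $z$ uses $c$. Now $u$ is in a heavy conflict with $y$, and would be in none on $a$. By (F1), the state is not calm.

Suppose $R=3$. Since $e$ is pushed, it uses $c$ or $b$. The lock is accordingly in position ``before'' or ``after''. In the first position, whichever of $u,v$ is not on $a$ is in conflict with $g_1$ or $g_2$, and would be in no heavy conflict on $a$. In the second, whichever of $u,v$ is on $a$ is in conflict with $g_5$ or $g_3$, and would be in no heavy conflict on its other resource. By (F1), the state is not calm.

\medskip
Every state therefore admits a small $\alpha$-improving update. All weights satisfy $S_{m,n}\le\rho S_{n,m}$, and Lemma \ref{anchors} completes the proof. \hfill$\Box$

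\end{document}
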